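# Exact Detection Boundary for Robust Tests in General Linear Models Specified Only by Mean and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The "general linear model" specifies only the conditional mean and variance of the response. Robust Wald-type tests for this model nevertheless use a bias correction that depends on the whole conditional distribution. This paper asks what a test can detect if it must keep its level for every conditional distribution allowed by the model, under arbitrary contamination of a fraction $\epsilon/\sqrt n$ of the data. We assume that $\epsilon$ and the variance function are known, that the design is bounded and regular, and that the dimension satisfies $p_n^2/n\to0$. For unbounded residuals whose tails satisfy regularity conditions, no such test has guaranteed power above its level against contiguous alternatives. We determine the detection boundary with its exact constant, and construct one test that attains it at all of these residual distributions simultaneously. Although the worst-case separation under two moments is $n^{-1/4}$, the boundary has order $\sqrt{\log n/n}$ at normal responses and $\log n/(\sqrt n\log\log n)$ at Poisson responses.

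**Keywords:** adaptive test; contamination; detection boundary; general linear model; quasi-likelihood; robust

## 1. Introduction

The varying-dimensional "general linear model" [1] describes a response through a link function and a variance function, and leaves its distribution otherwise free. Robust tests are expected to keep their level under contamination (robustness of "validity") and to keep their power against nearby alternatives (robustness of "efficiency"). Heritier and Ronchetti [2] studied these properties for parametric models, and Cantoni and Ronchetti [3] for generalized linear models. Guo and Zhang [4] established both for the robust-BD Wald-type test of [1], with contamination fraction $\epsilon/\sqrt n$, contiguous alternatives and $p_n^6/n\to0$.

The test in [4] is centered by a bias-correction term, which is not determined by the mean and the variance. Its guarantees therefore use information that the model does not supply. This raises a natural question: *which alternatives can be detected by a test that is robustly valid over the model as it is actually specified?*

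Several related results are available. For moment conditions, Ronchetti and Trojani [5] worked around a reference distribution, and Kitamura et al. [6] considered Hellinger neighborhoods of radius $O(n^{-1/2})$, which accommodate arbitrary gross errors only in a fraction $O(1/n)$. For a mean with bounded variance and contamination fraction $\eta$, Wang and Ramdas [7] obtained confidence intervals of the worst-case optimal width $\sqrt\eta$, which is of order $n^{-1/4}$ here. Lugosi and Mendelson [8] showed that the trimmed mean has a smaller error when the tails are light. Their bound involves the unknown tails, however, and does not calibrate a test. Obstructions to adaptive inference were found by Luo and Gao [9] for an unknown contamination fraction, and by Hammouda et al. [10] for an unknown variance.

This paper shows that, when the variance function and $\epsilon$ are known, a test can adapt to the tails with no first-order loss. We assume a bounded design with second- and fourth-moment bounds, and $p_n^2/n\to0$. The sharp results also assume Condition B: the true residuals are unbounded, their tails vary continuously with the linear predictor, and, for nonnegative responses, a mild tail inequality holds. Condition B is never imposed under the null hypothesis.

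- Theorem 1 gives, under Condition B, an explicit boundary inside which a contaminated alternative coincides with a contaminated null distribution. All contiguous alternatives lie inside it.
- Theorem 2 shows that a clipped quadratic score test keeps its asymptotic level uniformly over the model and over all contaminating distributions.
- Theorem 3 shows that, under Condition B, the same test has power tending to one beyond the boundary. Without Condition B it still detects every separation of larger order than $n^{-1/4}$.

We are not aware of an earlier sharply adaptive result of this kind, even for a single mean.

Several ingredients are borrowed. Clipping a test statistic goes back to Huber [11], quadratic estimating functions to Crowder [12], and quadratic bounds on an influence function were used in [7,13]. The use of a known second moment to control a first moment is central to Diakonikolas et al. [14]. Our weights are approximately balancing in the sense of Athey et al. [15]. The reduction of lower bounds to total variation follows [16,17].

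Section 2 reviews the model. Section 3 presents the boundary, the test, and its level and power. Section 4 evaluates the constants in examples. Conditions and proofs are in Appendix A, and Appendix B lists the symbols.

Throughout, $C$ denotes a positive constant that does not depend on $n$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $x_\pm=\max(\pm x,0)$, and $\Delta_z$ for the point mass at $z$. The relation $x_n\asymp y_n$ means $C^{-1}\le x_n/y_n\le C$.

## 2. Review of the "General Linear Model" and the Testing Problem

Let $X\in\mathbb R^p$, with $p=p_n$ and any intercept included. The response $Y$ takes values in a known set $\mathcal Y$, which is $\mathbb R$, $[0,\infty)$ or $\{0,1,2,\dots\}$. Given a link $F$ and a variance function $V$, put $\mu=F^{-1}$, $\sigma^2=V\circ\mu$ and $g=\mu'/\sigma$. The model is
$$E(Y\mid X)=\mu(\theta),\qquad \operatorname{var}(Y\mid X)=\sigma^2(\theta),\qquad \theta=X^T\beta. \tag{1}$$
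The Pearson residual is $r=\{Y-\mu(\theta)\}/\sigma(\theta)$.

For a known constant $B$, let $\mathcal M_n(B)$ consist of all distributions $K$ of $(X,Y)$ that satisfy (1) and, for all unit vectors $a$,
$$\|X\|_\infty\le B,\qquad \|\beta\|_1\le B,\qquad E(a^TX)^2\ge 1/B,\qquad E(a^TX)^4\le B. \tag{2}$$
The first two bounds are those of [4]. They imply $\theta\in\Theta=[-B^2,B^2]$.

We observe $n$ independent draws from
$$(1-\eta)K+\eta J,\qquad \eta=\epsilon/\sqrt n, \tag{3}$$
where $\epsilon>0$ is fixed and known, and $J$ is any distribution on $\mathbb R^p\times\mathcal Y$. For a given $k\times p$ matrix $A_n$ and vector $\vartheta_0$, we test
$$H_0:\ d=0,\qquad\text{where } d=A_n\beta-\vartheta_0. \tag{4}$$
A test is *robustly valid* at level $\alpha$ if its rejection probability, maximized over $J$ and over all $K\in\mathcal M_n(B)$ satisfying $H_0$, has upper limit at most $\alpha$.

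The robust-BD Wald-type statistic $W_n$ of [1,4] is built from a score proportional to $\psi(r)-E\{\psi(r)\mid X\}$, with $\psi$ bounded. For Bernoulli responses, (1) determines the subtracted term. For the three response sets above, it does not.

## 3. Robust Tests That Are Valid over the Whole Model

### 3.1. Detection Boundary

Fix a sequence $K=K_n\in\mathcal M_n(B)$, and take expectations under $K$. Let $\Xi$ be the set of random variables $\xi\in[0,1]$ with $E\xi\le\eta$. Such a variable selects at most a fraction $\eta$ of the population. The scale of the problem is
$$\rho_n=\sup_{\xi\in\Xi}\{\eta E(\xi r^2)\}^{1/2},\qquad \eta\le\rho_n\le\sqrt\eta .$$

Let $\mathcal H(a)$ be the set of bounded functions $h=h(X)$ with $E\{hg(\theta)X\}=a$. The products $hr$ are influence functions for $a^T\beta$ in model (1). Write $h_\star=|h|$ if $\mathcal Y=\mathbb R$, and $h_\star=h_-$ otherwise. Define
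$$N(h)=\sup_{\xi\in\Xi}\Big[E(\xi hr)+\{\eta E(\xi h_\star^2r^2)\}^{1/2}\Big],\qquad \omega_n(a)=\inf_{h\in\mathcal H(a)}N(h). \tag{5}$$
The first term in $N(h)$ is the change in the mean caused by deleting a fraction $\eta$ of the population. The second is the further change obtained by placing that mass elsewhere, using only the variance that was deleted. The strength of an alternative is measured by
$$\Lambda_n=\sup_{u\in\mathbb R^k,\ \|u\|=1}\frac{u^Td}{\omega_n(A_n^Tu)} . \tag{6}$$

**Theorem 1.** *Assume Conditions A and B in Appendix A, and $p_n^2/n\to0$. Then $\omega_n(a)\asymp\rho_n\|a\|$ uniformly in $a\neq0$, and $\sqrt n\rho_n\to\infty$. If $\limsup\Lambda_n<1$, then for all large $n$ there are $K_n'\in\mathcal M_n(B)$ satisfying $H_0$, and distributions $J_n,J_n'$ with $\|X\|_\infty\le B$, such that*
$$(1-\eta)K_n+\eta J_n=(1-\eta)K_n'+\eta J_n' .$$
*Consequently, every robustly valid test at level $\alpha$ has power at most $\alpha+o(1)$ at $(K_n,J_n)$.*

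**Corollary 1.** *Under the assumptions of Theorem 1, its conclusion holds for every sequence of alternatives with $\|d\|=O(n^{-1/2})$, however small the fixed constant $\epsilon>0$ is.*

Thus the two robustness properties of [4] cannot hold together over the whole model. This applies to $W_n$ with any fixed or estimated bias correction. It does not contradict [4], where the correction is computed from the true distribution.

### 3.2. Asymptotic Level of the Clipped Quadratic Score Test

Truncate all covariates coordinatewise to $[-B,B]$, which affects only $J$. Take $n=2m$ for notational convenience. From the first half of the sample, compute the pilot estimator $\hat\beta$ of Lemma A5. Let $I$ index the second half, and for $i\in I$ put
$$\hat\theta_i=X_i^T\hat\beta,\qquad \hat r_i=\{Y_i-\mu(\hat\theta_i)\}/\sigma(\hat\theta_i).$$
With $\kappa=(V'\circ\mu)/\sigma$, a weight $h_i$ and a number $b\ge1$, define the score
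$$S_i=h_i\hat r_i+\frac{h_{i\star}^2}{4b}\{\hat r_i^2-\kappa(\hat\theta_i)\hat r_i-1\}. \tag{7}$$
The score is bounded below by approximately $-b$. It therefore needs clipping only from above, and this can only decrease its mean. For this reason no bias correction is required. The term containing $\kappa$ removes the first-order effect of the pilot error on the quadratic part.

The weights are chosen as follows. For an integer $\ell\ge1$, divide $\Theta\times[-\ell,\ell]$ into $\ell\times2\ell^2$ equal cells. A *cost table* is a function $\Gamma$ that is constant on cells and takes values in $\{0,1/\ell,2/\ell,\dots,\ell,\infty\}$. Let $\mathcal U_\ell$ be a $1/\ell$-net of the unit sphere of $\mathbb R^k$ with at most $(3\ell)^k$ points. Given $\ell$, $\Gamma$ and $u\in\mathcal U_\ell$, choose $(h_i)$ to minimize $\sum_{i\in I}\Gamma(\hat\theta_i,h_i)$ subject to
$$|h_i|\le\ell,\qquad \Big\|\frac1m\sum_{i\in I}h_ig(\hat\theta_i)X_i-A_n^Tu\Big\|\le\ell n^{-1/4}. \tag{8}$$
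Ties are broken by a fixed measurable rule that does not use the responses in $I$. The test statistic is
$$T_n=\sqrt n\,\max\Big\{u^T(A_n\hat\beta-\vartheta_0)+\frac1m\sum_{i\in I}\min(S_i,c)-\eta c-\frac{\eta b}{\ell}\Big\}. \tag{9}$$
The maximum is over positive integers $\ell,b,c$ with $\ell^7\le b\le\sqrt n$ and $c\le\ell b$, and over all $u$ and $\Gamma$ for which (8) is feasible. An empty maximum equals $-\infty$.

**Theorem 2.** *Assume Condition A and $p_n^2/n\to0$. There is a constant $C_1\ge1$, depending only on $B,\epsilon,F,V,k$ and $\sup_n\|A_n\|$, such that for all $z>0$,*
$$\limsup_{n\to\infty}\ \sup_{K\in\mathcal M_n(B):\,d=0}\ \sup_J\ P(T_n>z)\le C_1e^{-z/C_1}.$$
*Hence rejecting when $T_n>C_1\log(C_1/\alpha)$ is robustly valid at level $\alpha$.*

Theorem 2 uses only two conditional moments of $Y$, and allows contamination at arbitrary leverage points.

### 3.3. Asymptotic Power of the Clipped Quadratic Score Test

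**Theorem 3.** *Assume Condition A and $p_n^2/n\to0$. Let $K_n\in\mathcal M_n(B)$, and let $J_n$ be arbitrary. Then $T_n\to\infty$ in probability in each of the following cases:*

*(i) $\|d\|/\rho_n\to\infty$, which holds in particular if $n^{1/4}\|d\|\to\infty$;*

*(ii) Condition B holds and $\liminf\Lambda_n>1$.*

Together, Theorems 1–3 show that $\Lambda_n=1$ is the exact boundary under Condition B. A statistician who knew $K_n$ in advance could not design a robustly valid test with a better boundary than $T_n$.

The boundary has a closed form for light tails. Let $r_\theta(\cdot)$ be the quantile function of $r$ given $\theta$. Suppose that, uniformly on $\Theta$,
$$r_\theta(1-t)/L(t)\to\tau(\theta)\qquad(t\downarrow0), \tag{10}$$
where $\tau$ is continuous and positive, and $L(t)\to\infty$ is slowly varying. If $\mathcal Y=\mathbb R$, suppose also that $-r_\theta(t)/L(t)\to\tau(\theta)$ uniformly.

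**Corollary 2.** *Assume Conditions A, B0 and B1, the tail behavior just described, and $p_n^2/n\to0$. Then Condition B holds, and*
$$\Lambda_n=\frac{1+o(1)}{\eta L(\eta)}\ \min_{A_n\delta=d}\Psi\{D_+(\delta),D_-(\delta)\},\qquad D_\pm(\delta)=E\Big\{\frac{g(\theta)}{\tau(\theta)}(X^T\delta)_\pm\Big\}.$$
*Here $\Psi(x,y)=(x+y)/2$ if $\mathcal Y=\mathbb R$. For nonnegative responses,*
$$\Psi(x,y)=\begin{cases}4y,& x\le3y,\\ (x-y)^2/(x-2y),& x>3y.\end{cases}$$

Knowledge of the variance, including any dispersion factor, is essential. In the location model on $\mathbb R$, mixing any $K$ with mass $\eta$ at distance $\sigma\sqrt{s/\eta}$ from its mean shifts the mean by $\sigma\sqrt{s\eta}$ and leaves the variance below $(1+s)\sigma^2$. Allowing a fixed slack $s>0$ in the variance therefore restores the $n^{-1/4}$ obstruction at every distribution.

The statistic $T_n$ is designed to establish attainability. Its critical value is conservative, and we make no claim about its computational cost or its performance in small samples.

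## 4. Examples

### 4.1. Normal Responses

Take the identity link, constant variance $\sigma^2$, normal errors and $A_n=a^T$. Then $\tau=1$ and $L(t)=\sqrt{2\log(1/t)}$, so the boundary is
$$|d|\sim\frac{2\sigma\epsilon}{\min_{a^T\delta=1}E|X^T\delta|}\sqrt{\frac{\log n}{n}} .$$
The design enters through an $L_1$ projection, in place of the $L_2$ projection that defines the efficient information. For standardized Student errors with $\nu>2$ degrees of freedom, Theorems 1 and 3 give a boundary of order $\rho_n\asymp n^{-(\nu-1)/(2\nu)}$, attained by the same test.

### 4.2. Poisson and Overdispersed Poisson Responses

For Poisson responses, $-\log P(Y>y\mid\theta)\sim y\log y$ uniformly on $\Theta$. Hence $\tau=1/\sigma$ and $L(t)=\log(1/t)/\log\log(1/t)$.

Consider testing the equality of the means $m_0,m_1$ of two equally likely groups, with $m_1-m_0\to0$. The free intercept allows any division of $|m_1-m_0|/2$ between $D_+$ and $D_-$, to first order. The maximum of $x+y$ on $\{\Psi\le1\}$ is $9/8$, so the boundary is
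$$|m_1-m_0|\sim\frac98\cdot\frac{\epsilon\log n}{\sqrt n\,\log\log n}.$$

Finally, consider the design in Section 4.1 of [4]. It has negative binomial responses with $V(\mu)=2\mu$, the log link, an intercept, and independent uniform covariates on $[-1/2,1/2]$. Let $\theta=2X_1+dX_3$ with $d\to0$, and test the coefficient of $X_3$. Here $\tau=1/\sigma$ and $L(t)=\log_2(1/t)$. By Jensen's inequality it suffices to take $X^T\delta=dX_3+|d|t$ with $|t|\le1/2$, for which
$$D_\pm\sim |d|\sinh(1)\,(1/2\pm t)^2/2 .$$
The minimum of $\Psi$ is asymptotic to $|d|\sinh(1)/4$, attained at $t=1/6$. The boundary is
$$|d|\sim\frac{2\epsilon\log_2 n}{\sinh(1)\sqrt n}.$$

## Appendix A. Conditions and Proofs of Main Results

**Condition A.**

- A1. $\mu$ is twice continuously differentiable on $\Theta$ with $\mu'>0$, and $\mu>0$ if $\mathcal Y\ne\mathbb R$. The function $V$ is positive and twice continuously differentiable on $\mu(\Theta)$.
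- A2. $k$ is fixed, and $A_nA_n^T$ converges to a positive-definite matrix.

**Condition B.**

- B0. $K_n\in\mathcal M_n(B')$ for some fixed $B'<B$.
- B1. The law of $Y$ given $X$ is $P_\theta$. Here $(P_\theta)_{\theta\in\Theta}$ is a measurable family on $\mathcal Y$, not depending on $n$, with the moments in (1) and with unbounded supports. We write $r=r_\theta(U)$, with $U$ uniform on $(0,1)$ and independent of $X$.
- B2. For every $\gamma>0$ there are $\zeta,C>0$ such that $|r_\theta(t)-r_{\theta'}(t)|\le\gamma|r_\theta(t)|+C$ for all $t$ whenever $|\theta-\theta'|\le\zeta$.
- B3. If $\mathcal Y\ne\mathbb R$, then $\{t\int_{1-t}^1r_0^2\}^{1/2}\le C\int_{1-t}^1r_0$ for all small $t$.

If $\mathcal Y=\mathbb R$ and $r$ is independent of $X$, then B1–B3 hold for every fixed unbounded residual law with mean zero and variance one.

**Notations.** Under Condition B put $R=1+|r_0(U)|$. Applying B2 along a finite chain gives $1+|r_\theta(U)|\asymp R$ uniformly in $\theta$. In the proof of Theorem 3(i), put $R=1+|r|$ instead. Define
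$$Q(t)^2=t^{-1}\sup\{E(\xi R^2):0\le\xi\le1,\ E\xi\le t\},\qquad \rho(t)=tQ(t),$$
and abbreviate $Q=Q(\eta)$ and $\rho=\rho(\eta)$.

The function $Q(t)\ge1$ is nonincreasing, and $tQ(t)^2$ is nondecreasing and bounded. Under Condition B, $Q(t)\to\infty$ as $t\downarrow0$. Since $P(R>Q)\le\eta$ and $\rho\le Cn^{-1/4}$, we have
$$\rho\asymp\rho_n,\qquad \sqrt p\,\rho\to0,\qquad E(R^2-Q^2)_+\le\eta Q^2. \tag{A1}$$

We write $g$ for $g(\theta)$. Hölder's inequality and (2) give
$$C^{-1}\|\delta\|\le\|gX^T\delta\|_{L_1}\le\|gX^T\delta\|_{L_4}\le C\|\delta\|. \tag{A2}$$
The compact convex set $\{E(hgX):|h|\le1\}$ has support function $\|gX^T\delta\|_{L_1}$. Therefore
$$\text{every }\mathcal H(a)\text{ contains a function with }|h|\le C\|a\|. \tag{A3}$$

We use Sion's theorem [18] in the following form: infimum and supremum may be interchanged for a separately continuous convex–concave function on two convex sets, one of which is compact.

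All lemmas assume Condition A and $p^2/n\to0$. Lemmas A1–A4 also assume Condition B and that $n$ is large.

**Lemma A1** (adjusting two moments). *There are $t_0,c_0>0$ with the following property. Suppose $\theta\in\Theta$, $0<t\le t_0$, $|e_1|\le c_0tQ(t)$ and $e_2\ge-c_0tQ(t)^2$. Then there are a set $\mathcal A\subset(0,1)$ of measure $t$ and a probability law $\Pi$ on $\{\mathcal Y-\mu(\theta)\}/\sigma(\theta)$ such that*
$$t\int z^j\,\Pi(dz)=\int_{\mathcal A}r_\theta^j+e_j,\qquad j=1,2.$$
*If $\mathcal Y\ne\mathbb R$, the mean of $\Pi$ is positive.*

**Proof.** Let $\mathcal A_1$ and $\mathcal A_2$ be disjoint sets of measure $t/2$ on which $R$ is largest and smallest, respectively. Put $\mathcal A=\mathcal A_1\cup\mathcal A_2$ and $m_j=t^{-1}\int_{\mathcal A}r_\theta^j$. On $\mathcal A_2$ we have $|r_\theta|\le C$. For small $t$ this gives $m_2\asymp Q(t)^2$. The Cauchy–Schwarz inequality on $\mathcal A_1$ gives $|m_1|\le\sqrt{m_2/2}+C$, so $m_2-m_1^2\ge m_2/3$.

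If $\mathcal Y\ne\mathbb R$, then $r_\theta$ is bounded below, and we may take $\mathcal A_1=(1-t/2,1)$. Condition B3 then gives $m_1\ge Q(t)/C$.

For small $c_0$, the required law $\Pi$ thus has variance at least $Q(t)^2/C$, and positive mean when $\mathcal Y\ne\mathbb R$. If $\mathcal Y=\mathbb R$, take a normal law. Otherwise, work on the scale of $Y$. Any positive mean and any variance at least $1/4$ can be obtained by mixing two laws with that mean, one on two adjacent integers and one on $\{0,j\}$ for a large integer $j$. These choices can be made measurably. □

Let $\mathcal C$ be the set of functions $f(X)=E(\xi r\mid X)-s(X)$ for which
$$\xi\in\Xi,\qquad s^2\le v\,E(\xi r^2\mid X)\ \text{ for some } v=v(X)\ge0\text{ with }Ev\le\eta, \tag{A4}$$
with the additional restriction $s\ge0$ when $\mathcal Y\ne\mathbb R$. Put
$$\mathcal D=\{\delta\in\mathbb R^p: gX^T\delta\in\mathcal C\},\qquad \omega^\circ(a)=\sup_{\delta\in\mathcal D}a^T\delta .$$

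**Lemma A2** (attainable shifts).

*(i) $\mathcal C$ is convex and is closed under multiplication by functions of $X$ with values in $[0,1]$. Its elements satisfy $\|f\|_{L_1}\le2\rho_n$, and $N(h)=\sup_{f\in\mathcal C}E(hf)$.*

*(ii) $\mathcal D$ lies between the centered balls of radii $\rho/C$ and $C\rho$.*

*(iii) For each $\gamma>0$ there is $\gamma'>0$ such that, for large $n$, if $\|gX^T\delta-f\|_{L_1}\le\gamma'\|\delta\|$ for some $f\in\mathcal C$, then $\delta\in(1+\gamma)\mathcal D$.*

**Proof.** (i) Convexity follows from the concavity of $\sqrt{xy}$. Multiplying $\xi,v,s$ by a common function with values in $[0,1]$ preserves (A4). The Cauchy–Schwarz inequality gives the $L_1$ bound, and also
$$-E(hs)\le\{\eta E(\xi h_\star^2r^2)\}^{1/2}.$$
Equality is attained with $v$ proportional to $h_\star^2E(\xi r^2\mid X)$.

(ii) We first show that, for a function $e=e(X)\ne0$,
$$\|e\|_{L_2}\le c_0\rho/2\ \text{ and }\ \|e\|_{L_\infty}\le c_0\rho(t_0)\quad\Longrightarrow\quad e\in\mathcal C. \tag{A5}$$
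Take $t(X)=\min\{t_0,\ \eta(1+e^2/\|e\|_{L_2}^2)/2\}$, so that $Et\le\eta$. Where $t<t_0$,
$$\rho(t)\ge\rho(\eta/2)\sqrt{2t/\eta}\ge\rho|e|/(2\|e\|_{L_2}).$$
Hence $|e|\le c_0\rho(t)$ everywhere. Apply Lemma A1 at each $X$ with $e_1=-e$ and $e_2=0$. Then $\xi=1_{\mathcal A}(U)$, $v=t$ and $s=t\int z\,\Pi(dz)$ satisfy (A4) and represent $e$. This proves (A5).

The inner inclusion follows from (A5), (A1) and $\|gX^T\delta\|_{L_\infty}\le C\sqrt p\|\delta\|$. The outer inclusion follows from (i) and (A2).

(iii) By (i), we may replace $f$ by its pointwise projection onto the interval between $0$ and $gX^T\delta$. Then $e=gX^T\delta-f$ satisfies $|e|\le|gX^T\delta|$ and $\|e\|_{L_1}\le\gamma'\|\delta\|$. For small $\gamma'$, (i) and (A2) give $\|\delta\|\le C\rho$. Consequently $\|e\|_{L_\infty}=o(1)$ and
$$\|e\|_{L_2}\le\|e\|_{L_1}^{1/3}\|e\|_{L_4}^{2/3}\le C\gamma'^{1/3}\rho .$$
By (A5), $e\in\gamma\,\mathcal C$ if $\gamma'$ is small. Convexity completes the proof. □

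**Lemma A3** (duality). *We have $\omega^\circ\le\omega_n$. For each $\gamma>0$ there is $M$ such that, for large $n$ and every $a$, some $h\in\mathcal H(a)$ satisfies $|h|\le M\|a\|$ and $N(h)\le(1+\gamma)\omega^\circ(a)$.*

**Proof.** For $\delta\in\mathcal D$ and $h\in\mathcal H(a)$ we have $a^T\delta=E(hgX^T\delta)\le N(h)$. This proves the first claim.

For the second, take $\|a\|=1$. The set $\{|h|\le M\}$ is weak\* compact, so Sion's theorem gives
$$\min_{h\in\mathcal H(a),\,|h|\le M}N(h)=\min_{|h|\le M}\ \sup_{\delta\in\mathbb R^p,\,f\in\mathcal C}\big[a^T\delta+E\{h(f-gX^T\delta)\}\big]=\sup_{\delta,f}\big[a^T\delta-M\|gX^T\delta-f\|_{L_1}\big].$$
Take $M=1/\gamma'$, with $\gamma'$ from Lemma A2(iii). Whenever the last bracket is positive, $\delta\in(1+\gamma)\mathcal D$. The supremum is therefore at most $(1+\gamma)\omega^\circ(a)$. □

**Lemma A4** (least favorable distribution). *Fix $\gamma\in(0,1)$. For large $n$ and every $\delta\in(1-\gamma)\mathcal D$, there is $K'\in\mathcal M_n(B)$ with parameter $\beta-\delta$ whose total variation distance from $K$ is at most $\eta$.*

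**Proof.** Write $gX^T\delta=(1-\gamma)f$, with $f$ represented as in (A4), and let $\bar\xi=E(\xi\mid X)$. By (A1) and Lemma A2(ii), $\|\delta\|_1\to0$ and $t_n=\max(\eta,\|f\|_{L_\infty})\to0$. Define
$$t(X)=\min\{t_n,\ (\eta+\bar\xi+v)/3\},\qquad\text{so that } Et\le\eta .$$
On $\{t=t_n\}$, reset $\xi,v,s$ to zero, leaving $f$ and $t$ unchanged. Now $\bar\xi+v\le3t$ everywhere. Also $|f|\le C\rho(t)$. This follows from (A4) where $t<t_n$, and from $|f|\le t$ elsewhere.

Put $z=s/v$, with $0/0=0$. For count responses, round $z$ down to the nearest possible residual value $\tilde z$. Otherwise put $\tilde z=z$. In all cases $\tilde z$ is a possible residual value, $|\tilde z-z|\le C$ and $\tilde z^2\le z^2+C$.

Given $X$, let $\nu$ be the law of $r$ reweighted by $1-(1-\gamma)\xi$, plus the atom $(1-\gamma)v\Delta_{\tilde z}$. Its mass $w$ and its moments satisfy
$$w=1+O(t),\qquad \int r\,d\nu=-(1-\gamma)f+O(t),\qquad \int r^2d\nu\le1+Ct .$$
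Model (1) with parameter $\beta-\delta$ requires the original residual $r$ to have first and second conditional moments of the form
$$M_1=-(1-\gamma)f+O(f^2),\qquad M_2=1+O(|f|).$$
Define $e_j$ by $\gamma e_j=wM_j-\int r^jd\nu$. Since $Q(t)\ge Q(t_n)\to\infty$, we have, uniformly in $X$,
$$|e_1|\le C(f^2+t)=o\{tQ(t)\},\qquad e_2\ge-C\rho(t)=-o\{tQ(t)^2\}.$$

Apply Lemma A1. Add $\gamma t\Pi$ to $\nu$, and subtract $\gamma$ times the image under $r_\theta$ of Lebesgue measure on $\mathcal A$. The resulting measure $\nu'$ is nonnegative, because $\nu$ dominates $\gamma$ times the law of $r$. It has mass $w$ and moments exactly $wM_1$ and $wM_2$.

Let $K'$ have covariate density $w/Ew$ relative to $K$, and let $r$ have conditional law $\nu'/w$ under $K'$. Then (1) holds with parameter $\beta-\delta$. Since $w\to1$ uniformly and $\|\delta\|_1\to0$, Condition B0 gives (2).

Before normalization, the total removed mass $\pi_-$ and the total added mass $\pi_+$ are each at most $\eta$. The common part of $K$ and $K'$ thus has mass at least
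$$(1-\pi_-)/\max(1,\,1-\pi_-+\pi_+)\ge1-\eta. \qquad\square$$

For the remaining lemmas, let $O\subset I$ index the observations drawn from $J$, and put $I_0=I\setminus O$ and $\theta_i=X_i^T\beta$. Let $\mathcal F$ be generated by the first half of the sample, $\hat\beta$, the set $O$, all covariates, and the responses in $O$. The weights are $\mathcal F$-measurable. Given $\mathcal F$, the responses in $I_0$ are independent and satisfy (1).

We use Theorem 2 of [8]. Suppose that at most a fraction $\eta'$ (sufficiently small) of $m$ i.i.d. vectors with covariance $\Sigma$ is replaced arbitrarily. Then an estimator of their mean, depending only on the data, $\eta'$ and $\pi$, has error at most
$$C\big[\{\operatorname{tr}(\Sigma)/m\}^{1/2}+\{\|\Sigma\|\log(1/\pi)/m\}^{1/2}+(\|\Sigma\|\eta')^{1/2}\big]$$
with probability at least $1-\pi$. As noted in [8], the absolute continuity assumed there can be arranged by adding negligible noise.

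**Lemma A5** (pilot estimator). *Let $\hat y$ be this estimator of $E(XY)$, computed from the first half with $\eta'=2\eta$ and $\pi=1/n$. Let $\hat\beta$ minimize*
$$\frac1m\sum_{i\notin I}\int_0^{X_i^T\beta'}\mu(t)\,dt-\hat y^T\beta'\qquad\text{over }\|\beta'\|_1\le B .$$
*Then the event*
$$\mathcal E_n=\Big\{\|\hat\beta-\beta\|\le Cn^{-1/4},\ \ \Big\|\frac1m\sum_{i\in I}X_iX_i^T\Big\|\le C,\ \ |O|\le m\eta(1+n^{-1/5})\Big\}$$
*has probability tending to one, uniformly in $K\in\mathcal M_n(B)$ and $J$.*

*Moreover, let $h\in\mathcal H(A_n^Tu)$ be nonrandom with $|h|\le M$, and let $\ell\ge CM$. Then the weights $h(X_i)$ on $I_0$ and $0$ on $O$ satisfy (8) with probability tending to one.*

**Proof.** The number of outliers in each half has mean $m\eta$ and standard deviation $O(n^{1/4})$. In each half, the sample second-moment matrix differs from $E(XX^T)$ by $O_P(p/\sqrt n)=o_P(1)$ in Frobenius norm.

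The covariance of $XY$ has bounded operator norm, so $\|\hat y-E(XY)\|\le Cn^{-1/4}$ with probability tending to one. Also,
$$\Big\|\frac1m\sum_{i\notin I}X_i\mu(\theta_i)-E(XY)\Big\|=O_P(\sqrt{p/n})=o_P(n^{-1/4}).$$
Thus, with probability tending to one, the objective has gradient of norm at most $Cn^{-1/4}$ at $\beta$, and its Hessian has eigenvalues at least $1/C$ on the constraint set. The bound on $\hat\beta$ follows.

For the last claim, $m^{-1}\sum_{I_0}h(X_i)g(\theta_i)X_i$ has mean $(1-\eta)A_n^Tu$ and total variance at most $CM^2p/n$. On $\mathcal E_n$, replacing $\theta_i$ by $\hat\theta_i$ changes it by at most $CM\|\hat\beta-\beta\|$, by the Cauchy–Schwarz inequality. □

**Lemma A6** (properties of the scores). *On $\mathcal E_n$, every term in the maximum (9) satisfies*
$$\Big|u^TA_n(\hat\beta-\beta)+\frac1m\sum_{i\in I_0}E(S_i\mid\mathcal F)\Big|\le\frac{C\ell}{\sqrt n}.$$
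*In addition, $E\{\min(S_i,c)^2\mid\mathcal F\}\le C\ell^3$ for $i\in I_0$, and $S_i\ge-b-C\ell$ for all $i\in I$.*

**Proof.** Put $\lambda_i=h_{i\star}^2/(4b)\le1$, $\mu_i=\mu(\theta_i)$ and $\hat\mu_i=\mu(\hat\theta_i)$. For $i\in I_0$, the braces in (7) have conditional mean
$$\frac{(\mu_i-\hat\mu_i)^2+V(\mu_i)-V(\hat\mu_i)-V'(\hat\mu_i)(\mu_i-\hat\mu_i)}{V(\hat\mu_i)}=O\{(\theta_i-\hat\theta_i)^2\}.$$
Therefore
$$E(S_i\mid\mathcal F)=h_ig(\hat\theta_i)X_i^T(\beta-\hat\beta)+O\{\ell(\theta_i-\hat\theta_i)^2\}.$$
Average over $I_0$ and use (8). The imbalance, the quadratic remainders and the omitted indices in $O$ each contribute at most $C\ell/\sqrt n$.

Next, $|\min(S_i,c)|\le C\ell(1+|\hat r_i|)+\min(\lambda_i\hat r_i^2,c)$. The square of the last term is at most $c\lambda_i\hat r_i^2\le\ell^3\hat r_i^2$, which gives the second-moment bound.

Finally, if $\lambda_i>0$, minimizing the quadratic (7) over $\hat r_i$ gives $S_i\ge-b-C\ell$. If $\lambda_i=0$, then either $h_i=0$, or $h_i>0$ and $Y_i\ge0$. In both cases $S_i\ge-C\ell$. □

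**Proof of Theorem 1.** Lemmas A2(ii) and A3 give $\omega_n(a)\asymp\rho_n\|a\|$, and show that $\omega_n/\omega^\circ\to1$ uniformly. Also $\sqrt n\rho_n\asymp Q\to\infty$.

The convex set $A_n\mathcal D$ has support function $\omega^\circ(A_n^Tu)$ and contains $0$ in its interior. Hence
$$\Lambda_n=\{1+o(1)\}\inf\{\lambda>0:\ d\in\lambda A_n\mathcal D\}. \tag{A6}$$
If $\limsup\Lambda_n<1$, there is a fixed $\gamma>0$ such that $d=A_n\delta$ for some $\delta\in(1-\gamma)\mathcal D$. Lemma A4 gives a null distribution $K_n'$ at total variation distance $\pi\le\eta$ from $K_n$. The required contaminations are defined by
$$\eta J_n=(1-\eta)(K_n'-K_n)_++\{\eta-(1-\eta)\pi\}K_n,$$
$$\eta J_n'=(1-\eta)(K_n-K_n')_++\{\eta-(1-\eta)\pi\}K_n. \qquad\square$$

**Proof of Corollary 1.** We have $\Lambda_n\le C\|d\|/\rho_n\to0$. □

**Proof of Theorem 2.** Work on $\mathcal E_n$, conditionally on $\mathcal F$. For one term in (9), let
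$$\bar Z=\frac1m\sum_{i\in I_0}\big[\min(S_i,c)-E\{\min(S_i,c)\mid\mathcal F\}\big].$$
The outliers contribute at most $\eta c(1+n^{-1/5})$. Since $c\le\ell b$ and $\ell^2\le n^{1/7}$, we have $cn^{-1/5}\le b/(4\ell)$ for large $n$. Clipping decreases the conditional mean. Hence, under $H_0$, Lemma A6 bounds $\sqrt n$ times this term by
$$C\ell-\frac{3\epsilon b}{4\ell}+\sqrt n\,\bar Z .$$
Because $b/\ell\ge\ell^6$, there is a constant $z_0$ with $C\ell-\epsilon b/(4\ell)\le z_0/2$. For $z\ge z_0$, the bound can therefore exceed $z$ only if
$$\sqrt n\,\bar Z>y:=(z+\epsilon b/\ell)/2 .$$

The one-sided Bernstein inequality [19] states that, for independent $Z_i\le c$,
$$P\Big\{\sum(Z_i-EZ_i)>x\Big\}\le\exp\Big[-\frac{x^2}{2(\sum EZ_i^2+cx/3)}\Big].$$
By Lemma A6, the probability that $\sqrt n\bar Z>y$ is at most
$$\exp\{-y^2/(C\ell^3)\}+\exp\{-\sqrt n\,y/(Cc)\}\le\exp\{-(b+z)/C\}+\exp(-n^{5/14}/C).$$
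Here we used $Cy^2/\ell^3\ge b+z^2/b\ge b/2+z$ and $Cy/c\ge\ell^{-2}\ge n^{-1/7}$.

For each $\ell\le b^{1/7}$ there are $(\ell^2+2)^{2\ell^3}$ tables. Thus at most $e^{C\sqrt b}$ terms have a given value of $b$. A union bound over $b\le\sqrt n$ gives
$$P(T_n>z)\le e^{-z/C}\sum_{b\ge1}e^{C\sqrt b-b/C}+\sqrt n\exp(Cn^{1/4}-n^{5/14}/C)+P(\mathcal E_n^c).$$
The series converges, and the other two terms tend to zero uniformly. Enlarging the constant covers $z<z_0$. □

**Proof of Theorem 3.** Consider a fixed $\ell$ and nonrandom admissible sequences $b,c,u,\Gamma$ for which (8) is feasible with probability tending to one. Use Lemma A6, the identity $\min(S,c)=S-(S-c)_+$, and Chebyshev's inequality. They give
$$\frac{T_n}{\sqrt n}\ge u^Td-\eta(b+c)-\eta b(\ell^{-1}+n^{-1/5})-\mathcal L-O_P(n^{-1/2}), \tag{A7}$$
where $\mathcal L=m^{-1}\sum_{I_0}E\{(S_i-c)_+\mid\mathcal F\}$ is the loss due to clipping. We also use
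$$(R+Q)^2/Q\le4\{Q+(R^2-Q^2)_+/Q\}. \tag{A8}$$

*Part (i).* Take $\Gamma\equiv0$, a large fixed $\ell$, and $u\in\mathcal U_\ell$ with $u^Td\ge\|d\|/2$. By (A3) and Lemma A5, (8) is feasible with probability tending to one.

For $i\in I_0$ we have $|\hat r_i|\le CR_i$. Hence, for $b\ge Q$, (A8) gives $S_i\le C_\ell\{Q+(R_i^2-Q^2)_+/Q\}$. Choose $b=c=\lceil(C_\ell+\ell^7)Q\rceil$, which is admissible because $1\le Q\le Cn^{1/4}$. By (A1) and Markov's inequality, $\mathcal L=O_P(\rho)$. Thus $T_n/\sqrt n\ge\|d\|/2-O_P(\rho)$, and the claim follows because $\sqrt n\rho\ge\epsilon$.

*Part (ii).* The function $\omega_n$ is sublinear and of order $\rho\|a\|$, so it is $C\rho$-Lipschitz. Also $\|d\|\le C\Lambda_n\rho$. Let $u\in\mathcal U_\ell$ be nearest to a maximizer in (6), and put $a=A_n^Tu$. There is $\gamma_0>0$ such that, for all large $\ell$ and $n$,
$$u^Td-\omega_n(a)\ge(\Lambda_n-1)\rho/C-C(\Lambda_n+1)\rho/\ell\ge\gamma_0\rho . \tag{A9}$$
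Fix a small $\gamma>0$. We choose constants $M,\zeta,D,\ell$ in that order, independently of $u$ and $n$. Below, $C$ does not depend on $\gamma$.

First, we choose the clipping constants. By Lemma A3 there is $h^*\in\mathcal H(a)$ with $|h^*|\le M$ and $N(h^*)\le(1+\gamma)\omega_n(a)$. Put
$$S^0(h,\theta)=hr_\theta(U)+h_\star^2r_\theta(U)^2/(4b).$$
For every $\xi\in\Xi$,
$$\inf_{b\ge\gamma Q}\big[\eta b+E\{\xi S^0(h^*,\theta)\}\big]\le N(h^*)+\gamma\rho .$$
The set $\Xi$ is weak\* compact, so Sion's theorem allows one $b$ to be chosen for all $\xi$, with arbitrarily small loss. Rounding $b$ up costs at most $\eta=o(\rho)$. We also have the quantile identity (see [20])
$$\sup_{\xi\in\Xi}E(\xi S)=\min_{c\ge0}\{\eta c+E(S-c)_+\}.$$
We thus obtain an integer $b\ge\gamma Q$ and a number $c_*\ge0$ with
$$\eta(b+c_*)+E\Phi(X)\le\omega_n(a)+C\gamma\rho,\qquad \Phi(X)=E\big[\{S^0(h^*,\theta)-c_*\}_+\mid X\big]. \tag{A10}$$
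In particular, $b,c_*\le CQ$ and $E\Phi\le C\rho$. Put $c=\lceil c_*+\gamma Q\rceil$. The pair $(b,c)$ is admissible for fixed $\ell\ge C/\gamma$ and large $n$.

Second, we show that the clipping loss is stable. Let $\tilde S$ be the score (7) with weight $\tilde h$, fitted predictor $\tilde\theta$, and response $\mu(\theta')+\sigma(\theta')r_{\theta'}(U)$. We claim that there is $\zeta\in(0,1)$ such that, for large $n$,
$$E_U(\tilde S-c)_+\le E_U\{S^0(h,\theta)-c_*\}_++\gamma\rho \tag{A11}$$
whenever $|h|\le M$ and $|\tilde h-h|,\ |\tilde\theta-\theta|,\ |\theta'-\theta|\le\zeta$.

Indeed, given $\gamma'\in(0,1)$, Condition B2 provides $\zeta\le\gamma'$ and $C'\ge1$ such that the fitted residual differs from $r_\theta(U)$ by at most $\gamma'R+C'$. Both residuals are at most $CR$ in absolute value. Hence
$$\tilde S-S^0(h,\theta)\le C''(\gamma'R+C')(1+R/Q),$$
where $C''$ depends on $M$ and $\gamma$ but not on $\gamma'$. For large $n$ we have $C'\le\gamma'Q$, so the right side is at most $C''\gamma'(R+Q)^2/Q$. Taking $4C''\gamma'\le\gamma$ and using (A8) and (A1) proves (A11).

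Third, we construct comparison weights. Let $\mathcal G=\{\Phi\le D\rho\}$. Then $P(\mathcal G^c)\le C/D$, so $\|E(h^*1_{\mathcal G^c}gX)\|\le CM/\sqrt D$. For large $D$, (A3) gives a function $h'$ with $|h'|\le\zeta/2$ such that
$$h^\circ=h^*1_{\mathcal G}+h'\in\mathcal H(a).$$
Put $h_i^\circ=h^\circ(X_i)$ on $I_0$ and $h_i^\circ=0$ on $O$. For large $\ell$, Lemma A5 shows that these weights satisfy (8) with probability tending to one.

Finally, we choose the table. On each cell, take the supremum of $E_U(\tilde S-c)_+/(\eta b)$ over $(\tilde\theta,\tilde h)$ in the cell and over $\theta'\in\Theta$ with $|\theta'-\tilde\theta|\le1/\ell$. Round it up to an allowed value. This defines a nonrandom table $\Gamma$.

On $\mathcal E_n$ we have $\max_i|\hat\theta_i-\theta_i|\le C\sqrt p\,n^{-1/4}\to0$. The definition of $\Gamma$ and the minimality of the weights therefore give, with probability tending to one,
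$$\mathcal L\le\frac{\eta b}m\sum_{i\in I}\Gamma(\hat\theta_i,h_i)\le\frac{\eta b}m\sum_{i\in I}\Gamma(\hat\theta_i,h_i^\circ).$$
For large $\ell$, (A11) applies throughout the cell containing $(\hat\theta_i,h_i^\circ)$. We use it with $\theta=\theta_i$, and with $h=(h^*1_{\mathcal G})(X_i)$ on $I_0$ and $h=0$ on $O$. Since $\eta b\ge\gamma\rho$, the corresponding table entries are finite once $\ell\ge(D+\gamma)/\gamma$. Thus
$$\mathcal L\le\frac1m\sum_{i\in I_0}(\Phi1_{\mathcal G})(X_i)+\gamma\rho+\frac{\eta b}\ell\le E\Phi+C\gamma\rho+o_P(\rho),$$
where the last step uses $\Phi1_{\mathcal G}\le D\rho$.

Combining this with (A7), (A9) and (A10) gives
$$T_n\ge\sqrt n\,\rho\,\{\gamma_0-C\gamma-o_P(1)\}.$$
Choose $\gamma<\gamma_0/C$. Since $\sqrt n\rho\to\infty$, the proof is complete. □

**Proof of Corollary 2.** Condition B2 follows from (10) in the unbounded tails. On the rest of $(0,1)$, the quantiles are uniformly bounded. Karamata's theorem [21] gives $\int_0^tL^j\sim tL(t)^j$ for $j=1,2$. This proves B3 and $\rho\asymp\eta L(\eta)$.

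Put $\tilde r=r/\{\tau(\theta)L(\eta)\}$. Let $\bar r$ be its truncation to $[-1,1]$ if $\mathcal Y=\mathbb R$, and to $[0,1]$ otherwise. For fixed $\lambda>0$, we have $\tilde r-\bar r\to0$ uniformly on $\lambda\eta\le U\le1-\lambda\eta$. The integral of $\tilde r^2$ over the complementary event is at most $\{2+o(1)\}\lambda\eta$. Hence
$$\sup_{\xi\in\Xi}E\{\xi(\tilde r-\bar r)^2\}=o(\eta). \tag{A12}$$
After division by $\tau(\theta)L(\eta)$, the elements of $\mathcal C$ are the functions
$$E(\xi\tilde r\mid X)-\chi\{vE(\xi\tilde r^2\mid X)\}^{1/2}. \tag{A13}$$
Here $|\chi(X)|\le1$, with $\chi\ge0$ for nonnegative responses. Replacing $\tilde r$ by another variable $r'$ changes (A13) in $L_1$ by at most $2[\eta E\{\xi(\tilde r-r')^2\}]^{1/2}$.

The function $\Psi$ is positively homogeneous, monotone and Lipschitz. For nonnegative responses, direct calculation shows that
$$\Psi(x,y)\le1\iff x\le1-\lambda\ \text{ and }\ y\le\sqrt\lambda-\lambda\ \text{ for some }\lambda\in[0,1]. \tag{A14}$$

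First, replace $\tilde r$ by $\bar r$ in (A13), and call the result $f$. If $\mathcal Y=\mathbb R$, then $E|f|\le2\eta$. Otherwise, define $\lambda$ by $\lambda\eta=E\{\xi\bar r\,1(f<0)\}$. Since $\bar r^2\le\bar r\le1$,
$$Ef_+\le(1-\lambda)\eta,\qquad Ef_-\le(\sqrt\lambda-\lambda)\eta .$$
By (A12) and (A14), $\Psi(D_+,D_-)\le\{1+o(1)\}\eta L(\eta)$ uniformly on $\mathcal D$.

Conversely, suppose that $\Psi\{D_+(\delta),D_-(\delta)\}=\eta L(\eta)$, and put $\phi=gX^T\delta/\{\tau L(\eta)\}$. Then $\|\delta\|\asymp\rho$, $\|\phi\|_{L_4}\le C\eta$ and $\|\phi\|_{L_\infty}\to0$. Let $\xi$ be the indicator that $U$ lies in a tail of length $\bar\xi(X)$, chosen as follows.

- If $\mathcal Y=\mathbb R$, take $\bar\xi=v=|\phi|/2$ and $\chi=-\operatorname{sign}\phi$. Use the upper tail where $\phi>0$ and the lower tail elsewhere.
- Otherwise, let $\lambda\in[0,1/4]$ solve $\sqrt\lambda-\lambda=E\phi_-/\eta$. Take $v=\eta\phi_-/E\phi_-$ (with $0/0=0$), $\bar\xi=\phi_++\lambda v$ and $\chi=1$. Use the upper tail.

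In both cases $E\xi\le\eta$, $Ev\le\eta$ and $\bar\xi\le|\phi|$. Let $r'$ equal $1$ where the upper tail is used and $-1$ where the lower tail is used. With $r'$ in place of $\tilde r$, expression (A13) equals $\phi$.

For fixed $D$, slow variation gives $\bar r-r'\to0$ uniformly on $\{\xi=1,\ |\phi|\le D\eta\}$. Moreover, $E\{\xi1(|\phi|>D\eta)\}\le C\eta/D^3$. Together with (A12), these facts give $E\{\xi(\tilde r-r')^2\}=o(\eta)$. Thus $gX^T\delta$ is within $o(\rho)$ of $\mathcal C$ in $L_1$, and Lemma A2(iii) gives $\delta\in\{1+o(1)\}\mathcal D$, uniformly in $\delta$.

The two inclusions and (A6) prove the formula for $\Lambda_n$. □

## Appendix B. List of Notations and Symbols

- $A_n,\vartheta_0,d$: hypothesis and departure from it, in (4)
- $b,c$: approximate lower range and upper clipping point of the score
- $\mathcal C,\mathcal D$: attainable shifts of the standardized mean and of $\beta$
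- $\mathcal H(a)$: bounded functions $h$ with $E(hgX)=a$
- $\mathcal M_n(B)$: distributions satisfying (1) and (2)
- $N(h),\omega_n(a)$: sensitivity and its minimum, in (5)
- $r,r_\theta$: Pearson residual and its conditional quantile function
- $S_i,T_n$: score and test statistic, in (7) and (9)
- $\Gamma,\ell$: cost table and its resolution
- $\eta$: contamination fraction $\epsilon/\sqrt n$
- $\Lambda_n$: ratio of the alternative to the boundary, in (6)
- $\rho_n$: order of the boundary
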